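# For Which Objectives Do Nesterov Trajectories Have Bounded Morse Index?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morteza and Wright showed that for $f(x)=\frac1p\|x\|^p$, nonconstant Nesterov trajectories are eventually locally minimizing, or equivalently have finite Morse index, only when $p=4$. We ask which other objectives behave like this exceptional example. Among real-analytic convex functions on $\mathbb R^n$ with a nondegenerate leading Taylor term, the index is bounded exactly for an explicit list of quartic forms, and it is then at most $n$. The list consists of orthogonal sums of Euclidean quartics, Schatten-type quartics of symmetric spaces, and quartics of isoparametric hypersurfaces, including inhomogeneous ones. For positive convex quartics in the plane we also prove a zero–one law that needs neither nondegeneracy nor a uniform bound. Both results rest on an identity for the logarithmic terms created when a rescaled trajectory passes near the minimizer.

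## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a convex function to be minimized. In continuous time, Nesterov's method [11] is modeled by the equation of Su, Boyd and Candès [14],
$$\ddot X+\frac3t\dot X+\nabla f(X)=0,\qquad X(0)=x,\quad \dot X(0)=0. \tag{1}$$
Wibisono, Wilson and Jordan [19] identified its solutions as critical points of the action $\int t^3(\frac12\|\dot X\|^2-f(X))\,dt$, whose second variation is
$$Q[h]=\int t^3\big(\|\dot h\|^2-\langle\nabla^2f(X)h,h\rangle\big)\,dt .$$
These critical points need not be minimizers, even for quadratic $f$ [20].

Morteza and Wright [9] call a trajectory *eventually locally minimizing* (ELM) if it locally minimizes the action on every finite interval after some time. For $f=\frac1p\|x\|^p$ with $p\ge2$ and $x\ne0$, they prove that this happens exactly when $p=4$. The following count makes their notion quantitative.

**Definition.** The *Morse index* $\operatorname{ind}(x)$ is the supremum of the dimensions of spaces of $H^1$ variations, compactly supported in $(0,\infty)$, on which $Q$ is negative definite.

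A trajectory is ELM exactly when its index is finite. For $\|x\|^4$, symmetry and scaling give all nonconstant trajectories the same index. This suggests a rigidity question.

> *For which objectives is the Morse index bounded independently of the initial point?*

Our main result, Theorem 5.1, answers this for analytic convex objectives under a generic condition on the leading Taylor term. The index is bounded if and only if $f$ is a quartic form for which every vector has an analogue of the singular value decomposition. Proposition 3.3 lists these forms. They include $\sum x_i^4$, the fourth power of the Schatten 4-norm, an $E_6$-invariant quartic on $\mathbb R^{54}$, and
$$\|x\|^4+\sum_i\langle P_ix,x\rangle^2,\qquad P_i=P_i^\top,\quad P_iP_j+P_jP_i=2\delta_{ij}I .$$
The last family comes from the isoparametric hypersurfaces of Ferus, Karcher and Münzner [5], most of which are not orbits of any group of isometries.

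A second result, Theorem 5.2, assumes only that the ELM initial points have positive measure. Among positive convex quartics in the plane, this leaves only $c\|x\|^4$ and $c_1x_1^4+c_2x_2^4$.

The results of [9], and the related elliptic results of Farina [4] and Villegas [18], concern trajectories that solve a scalar equation. The difficulty for systems is that $tX(t)$ may approach the origin and leave again many times, in different directions. We show that each passage contributes a logarithmic term, that these terms must cancel along an analytic family of bounded index, and that convexity gives the leading ones a common sign. The expansions we use follow Ilyashenko [7] and Speissegger [13].

The algebraic objects in the answer are classical. Spectral decompositions are standard for Jordan triple systems [8], and triple systems of isoparametric hypersurfaces were studied by Dorfmeister and Neher [3]. Integrable quartic potentials were built from symmetric spaces in [6]. Our contribution is that a bound on the index forces this structure.

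Section 2 collects basic facts about the index. Section 3 describes the quartics in the answer, and Section 4 derives the logarithmic obstruction. Section 5 proves the main results, and Section 6 restates them for elliptic systems. Two technical lemmas are proved in Appendix A.

## 2 The Morse Index of Nesterov Trajectories

### 2.1 General objectives

Put $s=\log t$ and $u(s)=th(t)$. By [9, Proposition 4.1],
$$Q=\int\big(\|u'\|^2+\|u\|^2-\langle t^2\nabla^2f(X)u,u\rangle\big)\,ds. \tag{2}$$
The index is lower semicontinuous under locally uniform convergence of $t^2\nabla^2f(X)$.

By [9, Proposition 4.4], $X$ is ELM if and only if $Q\ge0$ on variations supported in some $(T_0,\infty)$. If this fails, there are infinitely many negative variations with disjoint supports. If it holds, split $(0,\infty)$ at two points, which imposes $2n$ linear conditions. Then $Q\geq 0$ on the two outer pieces, and $Q$ has finite index on the middle one. Hence ELM is equivalent to finite index.

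The next proof adapts the test functions of [1, 18] to systems.

**Lemma 2.1.** *Let $f\in C^2$ be convex, with unique minimizer $0$ and $f(0)=0$. If $X$ is ELM, then $tX\to0$, $t^2\dot X\to0$, and*
$$\int_0^\infty t^3\big(4f(X)-\langle\nabla f(X),X\rangle\big)\,dt=0. \tag{3}$$

*Proof.* The energy $E=\frac12\|\dot X\|^2+f(X)$ satisfies $\dot E=-3\|\dot X\|^2/t$, so $\dot X$ is bounded. Differentiating (1) and integrating by parts gives, for compactly supported Lipschitz $\chi$,
$$Q[\chi\dot X]=\int t^3\|\dot X\|^2\big(\dot\chi^2-3\chi^2/t^2\big)\,dt .$$
Take $\chi=\min(t^{3/2},R^3t^{-3/2})$, cut off linearly on a fixed interval after $T_0$ and on $[R',2R']$. The second cutoff contributes $O(R^6/R')$. Away from the cutoffs the bracket equals $-\frac34\chi^2/t^2$. Letting $R'\to\infty$ and then $R\to\infty$ gives $\int^\infty t^4\|\dot X\|^2dt<\infty$.

Thus $X$ converges at rate $o(t^{-3/2})$. Since $t^3\dot X=-\int_0^t\tau^3\nabla f(X)\,d\tau$, the limit is a critical point, so it is $0$. Then $E\to0$, and integrating $\dot E$ gives $E=o(t^{-5})$. So the Pohozaev quantity
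$$P=t^4E+t^3\langle X,\dot X\rangle$$
vanishes at $0$ and at $\infty$. Its derivative is the integrand of (3). ∎

Call a form *positive* if it is positive away from $0$. By (3), a positive convex form with a nonconstant ELM trajectory has degree four.

### 2.2 Quartic objectives

Write a quartic form as $f(x)=\frac14T(x,x,x,x)$ with $T$ symmetric, and define $\langle[xyz],w\rangle=T(x,y,z,w)$. Then $\nabla f(x)=[xxx]$ and $\nabla^2f(x)y=3[xxy]$. Convexity means $T(x,x,y,y)\ge0$. A null vector of a semidefinite form lies in its kernel, so for convex $f$,
$$T(x,x,y,y)=0\ \Longrightarrow\ [xxy]=[xyy]=0. \tag{4}$$
A *split pair* is a pair of nonzero orthogonal vectors with $T(x,x,y,y)=0$. For such a pair, $f(\lambda x+\mu y)=\lambda^4f(x)+\mu^4f(y)$.

The curve $z(s)=tX(t)$ solves $z''=z-\nabla f(z)$. In the variables $a=(z+z')/2$ and $b=(z-z')/2$, this is the Hamiltonian system
$$a'=\partial_bK,\qquad b'=-\partial_aK,\qquad K=\langle a,b\rangle-\tfrac12f(a+b). \tag{5}$$
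The Nesterov trajectories are exactly the orbits in the unstable manifold of the origin. In particular $K=0$ on them. Set $\mathcal A(x)=\int_{\mathbb R}f(z)\,ds$.

**Lemma 2.2.** *Let $f$ be a positive convex quartic with maximum $f_{\max}$ on the unit sphere, and let $x\neq0$.*

1. *The trajectory is ELM if and only if $(a,b)\to0$ as $s\to\infty$, and if and only if $\mathcal A(x)<\infty$.*
2. *We have $\operatorname{ind}(x)\ge1$ and $\mathcal A(x)\ge1/(3f_{\max})$. The latter is an equality exactly when $f(x)=f_{\max}\|x\|^4$.*

*Proof.* ELM implies $(a,b)\to0$ by Lemma 2.1. The converse follows from (2), since $t^2\nabla^2f(X)=\nabla^2f(z)$. Convergence to the origin is exponential, so it gives $\mathcal A<\infty$. Conversely, $\{K=0\}$ is compact, so $z$ is Lipschitz. Then $\mathcal A<\infty$ forces $z\to0$, and $K=0$ forces $z'\to0$.

For part 2 we may assume that the trajectory is ELM. The equation gives $\int(\|z'\|^2+\|z\|^2)=4\mathcal A$. Hence (2) equals $-8\mathcal A<0$ at $u=z$, and it remains negative after a cutoff. The sharp Sobolev inequality [15] for radial functions on $\mathbb R^4$ gives
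$$\mathcal A\le f_{\max}\int\|z\|^4\le\tfrac3{16}f_{\max}\Big(\int\|z'\|^2+\|z\|^2\Big)^2=3f_{\max}\mathcal A^2 .$$
Equality forces $f(z)\equiv f_{\max}\|z\|^4$. If $x$ is a maximizing direction, then $z$ is a constant vector times a translate of $\operatorname{sech}s$, and equality holds. ∎

## 3 Spectral Quartics

**Definition 3.1.** A *frame* of a quartic form $f$ is a set of nonzero orthogonal vectors $e_1,\dots,e_k$ such that
$$\nabla f\Big(\sum\lambda_ie_i\Big)=\sum\lambda_i^3e_i\qquad\text{for all }\lambda\in\mathbb R^k. \tag{6}$$
The quartic is *spectral* if every vector lies in the span of a frame. A form of any degree is *nondegenerate* if it is positive and its restriction to the unit sphere is a Morse–Bott function.

Generic convex forms are nondegenerate, and so is $\|x\|^p$ for even $p$.

For a quartic, a *tripotent* is a nonzero solution of $\nabla f(e)=e$. Let $V_\mu(e)$ be the $\mu$-eigenspace of $\nabla^2f(e)$. For positive $f$, tripotents are the rescaled critical points on the sphere, and the spherical Hessian is a positive multiple of $\nabla^2f(e)-I$ on $e^\perp$.

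Near $e$, the implicit function theorem solves the $V_1(e)^\perp$-component of $\nabla f(x)=x$ as a graph $\Gamma_e$ over $V_1(e)$. This graph contains all nearby tripotents. Nondegeneracy says that every $\Gamma_e$ consists of tripotents.

**Proposition 3.2.** *A spectral quartic is convex and nondegenerate, and $\operatorname{ind}(x)\le n$ for all $x$. If $x=\sum\lambda_ie_i$ in a frame, then*
$$X(t)=\sum_i\frac{\lambda_i}{1+\lambda_i^2\tau}\,e_i,\qquad\tau=t^2/8. \tag{7}$$

*Proof.* By (6), $f$ is positive and (1) decouples, which gives (7). Also $[e_ie_je_l]=0$ unless $i=j=l$.

**A family of frames.** After changing signs and merging terms, we can write $x=\sum_{i\le k}\sigma_ie_i$ with $\sigma_1>\dots>\sigma_k>0$. The vectors $x_0=x$ and $x_{j+1}=[xxx_j]$ are polynomial in $x$, and $x_j=\sum\sigma_i^{2j+1}e_i$. So $k$ is the dimension of their span, and the $\sigma_i^2$ are the roots of their minimal linear recurrence. Hence $\sigma_i$ and $e_i$ are unique, and they are smooth on the open set where $k$ is maximal.

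Differentiating $\nabla f(e_i)=e_i$ shows that $de_i$ takes values in $V_1(e_i)$. That space is orthogonal to every $e_j$, because $e_j$ has eigenvalue $0$ or $3$. Therefore $\|e_i\|$ is locally constant and $\nabla\sigma_i=e_i/\|e_i\|^2$.

Let $M$ be a component of a level set of $(\sigma_1,\dots,\sigma_k)$. It is a submanifold with parallel normal frame $e_1,\dots,e_k$. It is compact, because the tripotents form a compact set and limits of frames are frames. Any $x\in\mathbb R^n$ is normal to $M$ at a maximum point $y$ of $\langle x,\cdot\rangle|_M$, so $x=\sum\lambda_ie_i(y)$.

**The Hessian.** The normal bundle of $M$ is flat, so the symmetric operators $de_i$ on $T_yM$ commute. Let $v$ be a common eigenvector, with $de_i(v)=\alpha_iv$. Then $\sum\sigma_i\alpha_i=1$, so $\alpha\neq0$. Differentiating (6) along $v$ gives
$$\Big(\sum\alpha_i\lambda_i\Big)\,\nabla^2f\Big(\sum\lambda_ie_i\Big)v=\Big(\sum\alpha_i\lambda_i^3\Big)v. \tag{8}$$
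Thus $\sum\alpha_i\lambda_i^3$ vanishes wherever $\alpha(\lambda)=\sum\alpha_i\lambda_i$ does. Testing on two coordinates shows that the nonzero $\alpha_i$ have equal moduli. Testing on $(\pm1,\pm1,\pm2)$ shows that there are at most two of them. So
$$\alpha(\lambda)\ \text{is proportional to}\ \lambda_i\ \text{or to}\ \lambda_i\pm\lambda_j. \tag{9}$$
Consequently the Hessians at all points $\sum\lambda_ie_i(y)$ are diagonal in one orthonormal basis. Each diagonal entry is $c^2+cd+d^2$, with $c=\lambda_i$ and $d\in\{0,\pm\lambda_j\}$. This proves convexity.

**The index.** Along (7), the Jacobi equation splits into $n$ scalar equations. The one labeled by $(c,d)$ is solved by the divided difference of two scalar trajectories,
$$\frac{1-cd\,\tau}{(1+c^2\tau)(1+d^2\tau)} .$$
This function has at most one zero. By Sturm's theorem, each scalar equation has index at most one.

**Nondegeneracy.** A tripotent is $e=\sum\lambda_ie_i(y)$ with $\lambda_i\in\{0,\pm1\}$. By (8) and (9), $V_1(e)$ is spanned by those $v$ with $\alpha(\lambda)\ne0$. This is the image of the differential of the map $y\mapsto\sum\lambda_ie_i(y)$, whose values are tripotents. So tripotents fill $\Gamma_e$. ∎

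A submanifold is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. We use the following facts about compact connected isoparametric submanifolds of $\mathbb R^n$.

- The reflections in the focal hyperplanes of a normal space generate a finite group $W$. Parallel manifolds meet the normal space in $W$-orbits. The submanifold splits as an orthogonal product according to the irreducible factors of $W$ (Terng [16]).
- A full irreducible factor of codimension one is a sphere. In codimension two it is an isoparametric hypersurface of a sphere. In higher codimension it is a principal orbit of the isotropy representation of a symmetric space (Thorbergsson [17]).
- If such a hypersurface has $g$ principal curvatures and $\theta$ is the angle from a focal manifold, then $\|x\|^g\cos g\theta$ is a polynomial (Münzner [10]). For $g=3$ the hypersurface is an isospectral set of traceless Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$ (Cartan [2]).

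**Proposition 3.3.** *The spectral quartics are exactly the orthogonal direct sums of positive multiples of the following forms.*

1. *$\|x\|^4$.*
2. *$\|x\|^4(3-\cos4\theta)$, for an isoparametric hypersurface of the unit sphere with $g\in\{1,2,4\}$.*
3. *$\operatorname{tr}X^4$ on Hermitian $k\times k$ matrices, over $\mathbb R,\mathbb C,\mathbb H$ with $k\ge3$, or over $\mathbb O$ with $k=3$.*
4. *The isotropy-invariant quartic that equals $\sum\lambda_i^4$ on a Cartan subspace of an irreducible symmetric space of rank $k\geq3$. Here the Weyl group is $B_k$ or $D_k$, acting by signed permutations of the orthonormal coordinates $\lambda_i$.*

*Proof.* By (9) and $\sum\sigma_i\alpha_i=1$, the vectors $\alpha$ lie in a finite set. So $M$ is isoparametric, with focal hyperplanes $\alpha(\lambda)=0$.

Since $f$ is constant on parallel manifolds, $W$ preserves $\sum\|e_i\|^2\lambda_i^4$. It therefore preserves the zero set of the Hessian determinant of this form, and so permutes the vectors $\pm e_i$.

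Partition the indices into $W$-orbits. The product decomposition of $M$ splits $f$ into an orthogonal sum with one term for each block. On a block of size $k$, after sign changes, $W$ acts as $S_k$, $D_k$ or $B_k$. In the case $S_k$, the sum of the $e_i$ over the block is constant on $M$.

A block of size one gives (1). A block of size two gives (2), because $4(\lambda_1^4+\lambda_2^4)=\|\lambda\|^4(3-\cos4\theta)$ when $\theta$ is measured from the diagonal. For $k\ge3$, the group $S_k$ gives the traceless Hermitian matrices together with a fixed line, which is (3). The other two groups give (4).

Conversely, each listed form is constant on the leaves of an isoparametric foliation. Its gradient is therefore tangent to the normal spaces. These cover $\mathbb R^n$, and on each of them the form is a multiple of $\sum\lambda_i^4$. ∎

## 4 A Logarithmic Obstruction

Throughout this section $f$ is a positive convex quartic. A statement holds *at infinity* if, for every $k$, it holds on some region
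$$\Omega_{c,k}=\{L\in\mathbb C:\operatorname{Re}L>c,\ |\operatorname{Im}L|<(\operatorname{Re}L)^k\},$$
with constants that may depend on $k$.

### 4.1 One passage near the origin

Write $q=e^{-L}$. A *Dulac map* $D(y,L)$ is holomorphic for $y$ in an open set and $L$ at infinity, is real for real arguments, and satisfies
$$D=\sum_{j=0}^Nq^jD_j(y,L)+O(|q|^{N+1/2})\qquad\text{for every }N,$$
locally uniformly in $y$. Each $D_j$ is holomorphic in $y$ and polynomial in $L$, and $D_0$ does not depend on $L$. We write $D^\sharp$ for the formal series $\sum q^j\partial_LD_j$.

By Cauchy's estimates these expansions can be differentiated. If $D_0$ is locally invertible in some of the variables, then so is $D$, and the inverse is a Dulac map. Indeed, the iteration $y\mapsto D_0^{-1}\big(y'-(D-D_0)(y,L)\big)$ contracts with ratio $O(|q|^{1/2})$, and its iterates are Dulac maps.

The next lemma concerns a boundary value problem of Shilnikov type [12]. Its proof is in Appendix A.

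**Lemma 4.1.** *There is $r_0>0$ with the following properties. For $\|u\|,\|w\|<r_0$ and large $L$, system (5) has a unique small solution on $[0,L]$ with $b(0)=u$ and $a(L)=w$. There is a Dulac map $S(u,w,L)$ with*
$$S_u=a(0),\qquad S_w=b(L),\qquad S_L=-K,$$
$$S=\phi(u)+\phi(w)+q\langle\hat u,\hat w\rangle+q^2\Big(\tfrac34L\,T(\hat u,\hat u,\hat w,\hat w)+S_2(u,w)\Big)+\cdots. \tag{10}$$
*The local stable and unstable manifolds are $a=\nabla\phi(b)$ and $b=\nabla\phi(a)$. Here $\hat u=\lim_{s\to\infty} e^sz(s)$ along the stable orbit with $b(0)=u$. The map $u\mapsto\hat u$ is an analytic diffeomorphism onto its image and fixes $0$.*

We denote the Jacobian of $u\mapsto\hat u$ by $J(u)$.

### 4.2 Iterated logarithms

Repeated passages create iterated logarithms. We handle them with a version of the construction in [13].

Write $\varepsilon=e^{-\ell}$ and $\mathcal F_0=\mathbb R$. Let $\mathcal F_{d+1}$ consist of the germs $F(\ell)$, holomorphic at infinity and real for real $\ell$, that have an expansion
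$$F=\sum_{j_0\le j\le N}F_j(\log\ell)\,\varepsilon^j+O(|\varepsilon|^{N+1/2})\quad\text{for every }N,\qquad F_j\in\mathcal F_d,$$
with integer exponents $j$. Put $\mathcal F=\bigcup\mathcal F_d$.

A *monomial* is a finite product $c\,\varepsilon^\nu\ell^{k_1}(\log\ell)^{k_2}\cdots$ with $c\ne0$ and integer exponents. We call $\nu$ its *order*.

Let $\delta$ act on expansions by differentiating the coefficients $F_j(\log\ell)$ in $\ell$ while holding $\varepsilon$ fixed. Formulas involving $\delta$ are identities of formal series in $\varepsilon$.

**Lemma 4.2.**

1. *$\mathcal F$ is a ring, expansions are unique, and every nonzero element is asymptotic to a monomial.*
2. *If $F\in\mathcal F^m$ has a finite limit at which $g$ is real-analytic, then $g(F)\in\mathcal F$ and $\delta g(F)=g'(F)\,\delta F$.*
3. *Suppose also that $D$ is a Dulac map near that limit, that $q\to0$ is a positive monomial of order $\nu$, and that $L=-\log q$. Then $D(F,L)\in\mathcal F$ and*
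$$\delta\big(D(F,L)\big)=D_y\,\delta F+(\delta L-\nu)D_L+\nu D^\sharp, \tag{11}$$
*where the last term is omitted if $\nu=0$.*

The proof is in Appendix A. The obstruction comes from the last term of (11).

### 4.3 Families of bounded index

Let $x(\varepsilon)$ be an analytic curve with $x(0)\ne0$. Suppose that $\operatorname{ind}(x(\varepsilon))$ or $\mathcal A(x(\varepsilon))$ is bounded along some sequence $\varepsilon\downarrow0$. Both quantities are lower semicontinuous, so by Lemma 2.2 the orbit of $x(0)$ lies on the local stable manifold at some time $s_0$.

Let $(a(\varepsilon),u(\varepsilon))$ be the state of the orbit of $x(\varepsilon)$ at time $s_0$. Put
$$\beta(\varepsilon)=a(\varepsilon)-\nabla\phi(u(\varepsilon)).$$

**Proposition 4.3.** *In this situation, either $\beta\equiv0$ or $f$ has a split pair. If $\beta'(0)\ne0$, then $\hat u$ and $J(u)^{-\top}\beta'(0)$, evaluated at $u=u(0)$, form a split pair.*

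*Proof.* Assume $\beta\not\equiv0$, and put $\gamma_1=(a(\varepsilon),u(\varepsilon))$.

**Following the orbit.** Suppose that $\gamma_j=(a_j,u_j)\in\mathcal F^{2n}$ lies on the orbit of $x(\varepsilon)$ and tends, as $\ell\to\infty$, to a nonzero point of the local stable manifold. Put $\beta_j=a_j-\nabla\phi(u_j)$. If $\beta_j\equiv0$, we stop.

Otherwise Lemma 4.2 gives a positive monomial $q_j\to0$, of order $\nu_j\ge0$, such that $\beta_j/q_j$ has a nonzero limit. We make that limit small by multiplying $q_j$ by a constant, and set $L_j=-\log q_j$.

By (10), the Dulac map $(S_u-\nabla\phi(u))/q$ has leading term $J(u)^\top\hat w$, so it can be inverted in $w$. This gives $w_j\in\mathcal F^n$, with a nonzero limit, such that
$$S_u(u_j,w_j,L_j)=a_j,\qquad \lim J(u_j)^\top\hat w_j=\lim\beta_j/q_j. \tag{12}$$
After a further time $L_j$, the orbit is therefore at $\gamma_j^+=(w_j,S_w(u_j,w_j,L_j))$.

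The limit of $\gamma_j^+$ lies on the unstable manifold, hence on a nonconstant Nesterov trajectory $z_j$. By semicontinuity and Lemma 2.2, $z_j$ tends to the origin. So the flow over a suitable fixed time carries $\gamma_j^+$ to a point $\gamma_{j+1}$ with the same properties as $\gamma_j$.

The orbit of $x(\varepsilon)$ approximates $z_1,z_2,\dots$ on arbitrarily long time windows. These windows are disjoint for small $\varepsilon$, since $L_j\to\infty$. Each $z_j$ thus adds at least $1$ to $\liminf\operatorname{ind}$ and at least $1/(3f_{\max})$ to $\liminf\mathcal A$. Hence the construction stops, with $\beta_{k+1}\equiv0$ for some $k\ge1$.

**The identity.** Consider the one-form $\vartheta=\langle b,da\rangle$, and let $\partial=d/d\ell$. Put $R_j=S(u_j,w_j,L_j)-\langle a_j,u_j\rangle$. Since $S_L=-K=0$ along our orbits,
$$\partial R_j=\vartheta(\partial\gamma_j^+)-\vartheta(\partial\gamma_j). \tag{13}$$
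Fixed-time flow maps are analytic and symplectic. So there are analytic functions $g_j$ with
$$\partial\big(g_j(\gamma_j^+)\big)=\vartheta(\partial\gamma_{j+1})-\vartheta(\partial\gamma_j^+).$$
At the initial end, $\gamma_1$ is analytic in $\varepsilon$, so $\vartheta(\partial\gamma_1)=\partial(g_0(\varepsilon))$ for an analytic $g_0$. At the final end, $\vartheta(\partial\gamma_{k+1})=\partial(g_*(u_{k+1}))$ with $g_*(u)=\langle u,\nabla\phi(u)\rangle-\phi(u)$. Adding these equations shows that
$$\Psi=g_0(\varepsilon)+\sum_{j=1}^k\big(R_j+g_j(\gamma_j^+)\big)-g_*(u_{k+1})$$
is constant. In particular $\delta\Psi=0$.

Now repeat the computation with $\delta$ in place of $\partial$. By Lemma 4.2 and $S_L=0$, the only change is an extra term $\nu_jS^\sharp$ in (13). Therefore
$$\sum_{j:\ \nu_j>0}\nu_j\,S^\sharp(u_j,w_j,L_j)=0. \tag{14}$$

**The sign.** We have $\nu_1\ge1$, because $\beta$ is analytic and $\beta(0)=0$. Let $\nu$ be the least positive $\nu_j$. By (10), the coefficient of $\varepsilon^{2\nu}$ in (14) is
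$$\tfrac34\nu\sum_{j:\ \nu_j=\nu}(q_j\varepsilon^{-\nu})^2\;T(\hat u_j^0,\hat u_j^0,\hat w_j^0,\hat w_j^0).$$
The superscript $0$ denotes the coefficient of $\varepsilon^0$, which is a real function of $\ell$. By convexity every term is nonnegative, so every term vanishes.

Also $0=K=q_j(\langle\hat u_j,\hat w_j\rangle+o(1))$. Thus $\lim\hat u_j$ and $\lim\hat w_j$ form a split pair whenever $\nu_j=\nu$. If $\beta'(0)\ne0$, then $\nu_1=1=\nu$, and (12) identifies the pair. ∎

## 5 Bounded Index for Analytic Objectives

We place the minimizer at the origin and take $f(0)=0$. The *leading form* of $f$ is the first nonzero homogeneous term of its Taylor series there.

**Theorem 5.1.** *Let $f:\mathbb R^n\to\mathbb R$ be nonconstant, real-analytic and convex, with minimum $f(0)=0$. The following are equivalent.*

1. *The leading form of $f$ is nondegenerate, and $\operatorname{ind}$ is bounded on a neighborhood of $0$.*
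2. *$f$ is a spectral quartic, that is, one of the forms in Proposition 3.3.*

*In this case every trajectory is given by (7), is eventually locally minimizing, and has index at most $n$.*

*Proof.* Proposition 3.2 shows that (2) implies (1) and gives the last statement. Assume (1).

**Case of a quartic form.** By scaling, the index is bounded on all of $\mathbb R^n$. We use induction on $n$, the case $n=1$ being clear.

Let $N$ be the set of tripotents of least norm, which correspond to the maxima of $f$ on the sphere. By nondegeneracy, $N$ is a finite disjoint union of compact manifolds, with $T_eN=V_1(e)$. Fix $e\in N$. By convexity and maximality, the eigenvalues of $\nabla^2f(e)$ on $e^\perp$ lie in $[0,1]$.

*Step 1: these eigenvalues are $0$ or $1$.* Let $v\perp e$ be an eigenvector with eigenvalue $\mu<1$, and take $x(\varepsilon)=e+\varepsilon v$. The orbit of $e$ is $z=\omega(s)e$, where $\omega>0$ and $\omega''=\omega-\omega^3$. The derivative of the orbit in $\varepsilon$ is $\psi(s)v$, where
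$$\psi''=\psi-\mu\omega^2\psi,\qquad\psi\sim e^s\ \text{ as }s\to-\infty .$$
The Wronskian $\psi'\omega-\psi\omega'$ vanishes at $-\infty$ and has derivative $(1-\mu)\omega^3\psi$. So $\psi/\omega$ increases, and the Wronskian is positive and increasing.

It follows that $(\psi,\psi')$ does not tend to $0$. The variation is therefore not tangent to the stable manifold, which means $\beta'(0)\ne0$.

Along $\mathbb Re$ the linearized equation is diagonal in an orthonormal eigenbasis of $\nabla^2f(e)$. Hence so are $J(u)$ and $\nabla^2\phi(u)$ for $u\in\mathbb Re$. Proposition 4.3 now says that $(e,v)$ is a split pair, so $\mu=0$. We conclude that
$$\mathbb R^n=\mathbb Re\oplus V_1(e)\oplus V_0(e).$$

*Step 2: $\nabla f$ preserves $V_0(e)$.* Let $v\in V_0(e)$. By (4), $[evv]=0$, so $[vvv]\perp e$.

Given $y\in V_1(e)$, move $e$ in $N$ with velocity $y$. By Step 1 the spaces $V_0$ form a smooth bundle, so $v$ can be moved along with $e$, with some velocity $\dot v$. Differentiating $[evv]=0$ and pairing with $v$ gives
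$$T(y,v,v,v)+2\langle[evv],\dot v\rangle=0 .$$
Thus $[vvv]\perp y$, and so $[vvv]\in V_0(e)$.

*Step 3: induction.* Put $U=V_0(e)$. Trajectories of $f|_U$ are trajectories of $f$, and restricting the variations to $U$ cannot raise the index.

If $c\in U$ is a tripotent, then $\nabla^2f(c)$ preserves $U$. By uniqueness in the implicit function theorem, the graph $\Gamma_c$ for $f|_U$ lies in the graph $\Gamma_c$ for $f$. So $f|_U$ is nondegenerate, and it is spectral by induction.

Now let $x\in\mathbb R^n$, and choose $e\in N$ to maximize $\langle x,e\rangle$. Then $x\perp V_1(e)$, so $x\in\mathbb Re\oplus U$. By (4),
$$\nabla f(\lambda e+v)=\lambda^3e+\nabla f(v)\qquad(v\in U).$$
Adjoining $e$ to a suitable frame of $f|_U$ therefore gives a frame whose span contains $x$. Hence $f$ is spectral.

**General case.** Let $f_p$ be the leading form, of degree $p$. As $r\downarrow0$, the convex functions $f^r(y)=r^{-p}f(ry)$ converge to $f_p$ in $C^2_{\rm loc}$. The trajectory $X^r$ of $f^r$ from $x$ is a rescaling of the trajectory of $f$ from $rx$, and it has the same index.

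By semicontinuity, $f_p$ has bounded index. Lemma 2.1 gives $p=4$, and the first case shows that $f_4$ is spectral.

Suppose $f\ne f_4$, and let $g$ be the next nonzero Taylor term, of degree $m\ge5$. Fix $x$. For small $r$, energy decay and convexity keep $X^r$ in a fixed ball. On that ball, $f^r(y)\ge c\|y\|^4$ and
$$4f^r(y)-\langle\nabla f^r(y),y\rangle=r^{m-4}\big((4-m)g(y)+O(r\|y\|^{m+1})\big).$$
With $z=tX^r$, the Pohozaev quantity is $P=\frac12\|z'\|^2-\frac12\|z\|^2+t^4f^r(X^r)$. Hence $\|z\|^4\le C(P+C)$ and
$$|\dot P|\le C'r\,t^{-2}(P+C)^{5/4}.$$
Since $P(1)$ is bounded, $P$ stays bounded on $[1,\infty)$ for small $r$. Thus $\|X^r(t)\|\le C''/(1+t)$ uniformly in $r$. Dividing (3) by $r^{m-4}$ and using dominated convergence gives
$$\int_0^\infty t^3g(X(t))\,dt=0\qquad\text{for every trajectory (7) of }f_4. \tag{15}$$

Choose a frame on whose span $g$ is not identically zero. Let $G_j$, of degree $j\ge0$, be the first nonzero Taylor term of $g(\sum\lambda_ie_i)$ at $\lambda=(1,\dots,1)$. Take $\lambda_i=1+\varepsilon v_i$ with $G_j(v)\ne0$, and put $\zeta=(1-\tau)/(1+\tau)$. The coordinates of (7) satisfy
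$$(1+\tau)X_i=1+\varepsilon\zeta v_i+O(\varepsilon^2),$$
uniformly in $\tau\ge0$. So the coefficient of $\varepsilon^j$ in (15) is a positive multiple of
$$G_j(v)\int_{-1}^1(1-\zeta^2)(1+\zeta)^{m-4}\zeta^j\,d\zeta .$$
For $m\ge5$, the polynomial $(1+\zeta)^{m-4}$ has positive coefficients in both even and odd degrees. The integral is therefore positive, which contradicts (15). Hence $f=f_4$. ∎

The next result uses neither nondegeneracy nor a uniform bound.

**Theorem 5.2.** *Let $f$ be a positive convex quartic whose ELM initial points have positive Lebesgue measure. Then $f=c\|x\|^4$ or $f$ has a split pair.*

*In particular, for $n=2$ there are two possibilities. Either $f$ is $c\|x\|^4$ or $c_1x_1^4+c_2x_2^4$ in orthonormal coordinates, and every trajectory is ELM, or almost no trajectory is ELM.*

*Proof.* We may assume that $n\ge2$ and that there is no split pair. Let $\Lambda$ be a line that misses $0$ and contains uncountably many ELM points. Let $O\subset\Lambda$ be the open set of points having a neighborhood in $\Lambda$ whose orbits all lie on the local stable manifold at a common time.

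By Proposition 4.3, every limit of a sequence of distinct points of $\Lambda$ with bounded $\mathcal A$ belongs to $O$. Such a sequence exists by uncountability, so $O\ne\emptyset$.

On $O$, the orbits and their derivatives along $\Lambda$ decay exponentially, locally uniformly. They are critical points of $\int(\frac12\|z'\|^2+\frac12\|z\|^2-f(z))\,ds$ with critical value $\mathcal A$. So $\mathcal A$ is constant on each component of $O$. An endpoint of a component would then belong to $O$. Hence $O=\Lambda$, and $\mathcal A$ is constant on $\Lambda$.

Apply this to lines through a maximizer $e$ of $f$ on the sphere. The ELM set is Borel, since $\mathcal A$ is lower semicontinuous. By Fubini's theorem, the lines through $e$ that meet it uncountably cover a set of positive measure. On that set, apart from the line $\mathbb Re$, we have $\mathcal A=\mathcal A(e)$, so $f=f_{\max}\|x\|^4$ there by Lemma 2.2. This polynomial identity then holds everywhere.

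For $n=2$, a split pair gives the second form by (4). Both forms are spectral. ∎

**Remark (Intuition).** A perturbed orbit that nearly returns to the origin leaves again in an orthogonal direction. The incoming and outgoing parts resonate, with strength $T(\hat u,\hat u,\hat w,\hat w)\geq0$, and this puts a logarithm into the action. The action is constant along a family of solutions, so the strongest resonances must vanish. The successive parts of the orbit then behave like independent singular values.

**Remark (What is left open).** By Theorem 5.2, the Morse–Bott condition in Theorem 5.1 can be dropped if the leading form is positive and either $n=2$ or its Hessian is positive definite away from $0$. We have not removed it in general. For $n\ge3$, we also do not know whether a quartic can have every index finite while the indices are unbounded.

## 6 Nesterov Dynamics and Critical Elliptic Systems

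As observed in [9], the map $U(\xi)=X(\|\xi\|)$ solves
$$\Delta U+\nabla f(U)=0\qquad\text{in }\mathbb R^4. \tag{16}$$
For a positive convex quartic this system is Sobolev critical. Its entire radial solutions have Dirichlet energy $\int\|\nabla U\|^2=8\pi^2\mathcal A$, finite or infinite. Indeed, finite energy gives $\|X\|=o(1/t)$ by the Cauchy–Schwarz inequality, and then Lemma 2.2 applies.

The quartic case of Theorem 5.1 used the index bound only through Proposition 4.3 and its inheritance by invariant subspaces. A bound on $\mathcal A$ serves equally well for both.

**Corollary 6.1.** *Let $f$ be a nondegenerate convex quartic. The entire radial solutions of (16) have uniformly bounded energy if and only if $f$ is one of the forms in Proposition 3.3. Each such solution is then a sum of at most $n$ Aubin–Talenti bubbles in mutually orthogonal directions.*

## AI Statement

This paper was written by an AI system. Its proofs have not been independently verified.

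## A Additional Proofs

### Proof of Lemma 4.1

**Existence.** Put $\xi=e^{-s}$, $\eta=e^{s-L}$ and $\rho=|\xi|+|\eta|$, so that $\xi\eta=q$. The boundary value problem is equivalent to
$$z=u\xi+w\eta+G[zzz],\qquad Gh(s)=\tfrac12\int_0^se^{\sigma-s}h\,d\sigma+\tfrac12\int_s^Le^{s-\sigma}h\,d\sigma. \tag{17}$$
For complex $L$, integrate along the polygon with vertices $0$, $\frac12\operatorname{Re}L$, $\frac12\operatorname{Re}L+i\operatorname{Im}L$ and $L$. At infinity, $\int\rho^2|d\sigma|$ is bounded by an absolute constant. Also $e^{-|\operatorname{Re}(s-\sigma)|}\rho(\sigma)\le\rho(s)$.

So for small $r_0$, (17) is a contraction on a small ball in the norm $\sup\|z\|/\rho$. For real $L$ it is also a contraction on a small ball in the supremum norm. The iterates are exponential polynomials in $(s,L)$. Hence $a(0)=z(0)-u$ and $b(L)=z(L)-w$ are holomorphic in $(u,w,L)$.

The function
$$S=\langle a(0),u\rangle+\int_0^L\big(\langle b,a'\rangle-K\big)\,ds$$
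has the stated derivatives by the first variation formula, and $S(0,0,L)=0$. To prove that $S$ is a Dulac map, it therefore suffices to treat $z(0)$ and $z(L)$.

**The full expansion.** Fix $N$ and put $R=2N+2$. Consider the terms
$$\xi^i\eta^js^mL^{m'},\qquad i+j\text{ odd},\qquad m+m'\le\kappa:=\min(i,j),$$
and give such a term the weight $R^{m+m'-\kappa}$. Let $\mathcal B$ be the weighted $\ell^1$ space of vector-valued series in the terms with $\kappa\le N$.

A product of three terms is again such a term, with weight at most the product of the weights. If the product has $|i-j|=1$, the differences $i-j$ of the factors cannot all have the same sign. In that case $\kappa$ exceeds the sum of the values for the factors, and the weight gains a factor $1/R$.

Apply $G$ to such a product. Each integrand is a multiple of $e^{c\sigma}\sigma^m$ with $c$ an integer.

- If $c\ne0$, a primitive is $e^{c\sigma}\sum_l(-1)^lc^{-l-1}\partial_\sigma^l\sigma^m$. For $m\le N$ this at most doubles the weight.
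- If $c=0$, then $|i-j|=1$. Integration raises the polynomial degree by one, which the gain in $\kappa$ absorbs.
- The endpoints $0$ and $L$ contribute polynomial multiples of $\xi q^j$ and $\eta q^i$. Neither has a smaller $\kappa$.

Thus $G[\cdot\,\cdot\,\cdot]$, followed by deletion of the terms with $\kappa>N$, is a trilinear map on $\mathcal B$ whose norm is bounded independently of $N$. The truncated version of (17) therefore has a small solution $z_N\in\mathcal B$. It is holomorphic in $(u,w)$ on a ball that does not depend on $N$.

On the polygon we have $|s|\le|L|$, so each term has modulus at most $\rho|qL|^\kappa$. Once $R|qL|\le1$, this gives $\|z_N(s)\|\le\rho\|z_N\|_{\mathcal B}$. The deleted terms have summable coefficients and contribute $O(\rho|q|^{N+1}|L|^{3N+1})$. By the contraction property,
$$z-z_N=O(\rho|q|^{N+1/2}).$$
Evaluating at $s=0$ and $s=L$ gives the required expansions. The coefficient of $q^j$ has degree at most $j$ in $L$.

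**The first terms.** Take real data. Let $z^u$ be the small solution of (17) on $[0,\infty)$ without the term $w\eta$. This is the stable orbit with $b(0)=u$. It satisfies $z^u=\hat u\xi+O(\xi^3)$, where
$$\hat u=u+\tfrac12\int_0^\infty e^\sigma\nabla f(z^u)\,d\sigma=u+O(\|u\|^3).$$
The sum $z^u(s)+z^w(L-s)$ solves (17) up to an error $O(q)$, so it equals $z+O(q)$. Letting $L\to\infty$ shows that the leading term of $S$ is $\phi(u)+\phi(w)$, with the invariant manifolds as stated.

On $[0,L/2]$ we have $z-z^u=\hat w\eta+O(\eta^3+q)$. Hence
$$e^s\big(\nabla f(z)-\nabla f(z^u)\big)=3q[\hat u\hat u\hat w]+O(q\xi+\eta^2).$$
Integrating $(e^sb)'=\frac12e^s\nabla f(z)$ gives
$$b(L/2)=q^{1/2}\big(\hat u+\tfrac34qL[\hat u\hat u\hat w]+O(q)\big).$$
The same formula holds for $a(L/2)$ with $u$ and $w$ exchanged. Evaluating $K$ at $L/2$ yields
$$K=q\langle\hat u,\hat w\rangle+\tfrac32q^2L\,T(\hat u,\hat u,\hat w,\hat w)+O(q^2).$$
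Integrating $S_L=-K$ from infinity gives (10). ∎

### Proof of Lemma 4.2

**Part 1.** We argue by induction on $d$. By the inductive hypothesis, a nonzero coefficient $F_j(\log\ell)$ is asymptotic to a monomial of order zero. Its modulus therefore lies between $|\ell|^{-C}$ and $|\ell|^C$. At infinity, $|\ell|^C|\varepsilon|^{1/4}\to0$ for every $C$.

It follows that $\mathcal F_{d+1}$ is a ring containing $\mathcal F_d$ and that expansions are unique. It also follows that a germ with a nonzero coefficient is asymptotic to a monomial.

Suppose that all coefficients of $F$ vanish. For large $c$, the map $\zeta\mapsto c+\zeta+\sqrt{1+\zeta}$ sends the right half-plane into $\Omega_{c,3}$. The composite of $F$ with this map is bounded and decays faster than every exponential. By the Phragmén–Lindelöf principle, $F\equiv0$.

Monomials belong to $\mathcal F$, and the logarithm of a positive monomial in $\mathcal F_d$ belongs to $\mathcal F_{d+1}$.

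**Part 2.** Let $F\in\mathcal F_d^m$ and put $F^0=F_0(\log\ell)$. Since $F$ has a finite limit, $F-F^0=O(|\varepsilon|^{1/2})$. Expand $g$ in its Taylor series about $F^0$. By induction, $(\partial^\alpha g)(F_0)\in\mathcal F_{d-1}$ for every $\alpha$, so $g(F)\in\mathcal F_d$. Differentiating the Taylor series term by term gives the chain rule.

**Part 3.** We show by induction that if $F$ and $q$ lie in $\mathcal F_d$, then $D(F,L)\in\mathcal F_{d+1}$. If $\nu>0$, then $L=\nu\ell+O(\log|\ell|)$. If $\nu=0$, then $\operatorname{Re}L\to\infty$ and $\operatorname{Im}L$ is bounded. In both cases $D(F,L)$ is holomorphic at infinity.

If $\nu=0$, then $q=\tilde q(\log\ell)$ for a monomial $\tilde q\in\mathcal F_{d-1}$. Expand $D$ in $y$ about $F^0$. The coefficients $(\partial_y^\alpha D)(F_0,-\log\tilde q)$ lie in $\mathcal F_d$ by induction. As in Part 2, this gives membership and the ordinary chain rule.

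If $\nu>0$, then each $q^jD_j(F,L)$ lies in $\mathcal F_{d+1}$ by Part 2. Their formal sum is the expansion of $D(F,L)$. Write $q=\varepsilon^\nu\mu$, so that $L=\nu\ell-\log\mu$ and $\delta q=(\nu-\delta L)q$. Then
$$\delta\big(D(F,L)\big)=D_y\,\delta F+\sum_jq^j\big(j(\nu-\delta L)D_j+\delta L\,\partial_LD_j\big).$$
Since $D_L=\sum_jq^j(\partial_LD_j-jD_j)$, this is (11). ∎
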